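# Multi-hypothesis moving horizon estimation: what differential detectability guarantees on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectability for nonlinear moving horizon estimation (MHE) is commonly verified by a linear matrix inequality (LMI) on the Jacobians, combined with restrictive geometric conditions on the output map. We determine what the LMI guarantees without these conditions, for twice continuously differentiable discrete-time systems with compact state and input sets. It implies that the largest number $d$ of mutually non-convergent undisturbed trajectories with equal data is finite. We construct an MHE scheme that returns a list of estimates, takes one Gauss–Newton step per hypothesis, and admits an $M$-step Lyapunov function. The distance from the state to the list is robustly globally exponentially stable. For small disturbances, exactly $d$ estimates are needed. For arbitrary disturbances, $d+(d-1)\log_\theta t$ estimates suffice at time $t$, where $\theta$ is a ratio of decay exponents, and the leading term is optimal in the worst case. If the measurement noise is additive and the undisturbed dynamics map the state set into its interior, a multi-step form of the LMI is also necessary. Accuracy $\varepsilon$ then takes $O(\log\log(1/\varepsilon))$ estimates if it holds, and at least a power of $1/\varepsilon$ otherwise. Whether one estimate suffices is undecidable for polynomial systems satisfying the LMI. Finally, under the LMI and on an invariant state set, stabilizability and zero-state detectability characterize robust exponential output-feedback stabilizability of an interior equilibrium.

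**Index Terms:** Moving horizon estimation; Differential detectability; Multi-valued observers; Output feedback

## I. Introduction

Stability guarantees for nonlinear moving horizon estimation (MHE) rest on incremental input/output-to-state stability ($\delta$-IOSS), a property of all pairs of trajectories. What can be checked in practice is a property of the linearizations. Schiller, Muntwiler, Köhler, Zeilinger and Müller [1] connected the two by showing that a linear matrix inequality (LMI) on the Jacobians yields a $\delta$-IOSS Lyapunov function. Their result requires coordinates in which the output is affine, a metric that splits in these coordinates, and a geodesically convex state set. Without these requirements, the LMI can hold although no convergent state estimator exists. We show that on compact sets it still has a precise global meaning: the state can be estimated robustly up to a short list of alternatives.

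#### Related work

The $\delta$-IOSS property originates in [2]. Its Lyapunov characterization is given in [3], and robustly stable estimators are derived from it in [1], [4]. These results return one estimate and use the global optimum of a nonconvex program, or a solution whose cost is within a fixed factor of it.

Differential detectability is known to be necessary for suitable classes of observers and sufficient for local ones [5], [6]. Nonlocal convergence is obtained in [5] from additional geodesic convexity conditions on the output map.

Observers returning several estimates are designed in [7] for a class of systems. The set-valued observer of [8] treats autonomous systems whose observer transformation has full rank and preimages of constant cardinality. To our knowledge, neither a necessary and sufficient condition for robust exponential estimation by finite lists nor the required list size was known.

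Several ingredients of our scheme are established. Banks of local estimators appear in [9], [10], and MHE with one Gauss–Newton step per sample is analyzed locally in [11]. The logarithmic count of hypotheses by age resembles exponential histograms [12]. The finiteness of the ambiguity parallels the fact that right-closing codes in symbolic dynamics are finite-to-one [13].

#### Contribution

All results concern $C^2$ systems with compact state and input sets. Under the LMI alone, we construct a multi-hypothesis MHE scheme with an $M$-step Lyapunov function (Theorem 1), extending the approach of [1] to systems that need not be $\delta$-IOSS. The list size is governed by an integer $d$, the ambiguity degree (Theorem 2). The optimal size is $d$ for small disturbances. In general it grows at most logarithmically in time, with a coefficient that cannot be improved over this class of systems (Theorem 4).

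For additive measurement noise and a state set that the undisturbed dynamics map into its interior, the multi-step LMI is also necessary, and it determines the infimum of the achievable decay rates (Theorem 3, Corollary 2). The remaining question, whether $d=1$, is undecidable (Theorem 5). It need not be answered for stabilization: on an invariant state set, the LMI yields a separation theorem with necessary and sufficient conditions (Theorem 6).

#### Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\operatorname{dist}$ for the distance to a set, and $|L|$ for the cardinality of $L$. The integers in $[i,j]$ are denoted by $\mathbb I_{[i,j]}$. Bold letters denote stacked sequences. For $\lambda\in(0,1)$, we set $\log_\lambda0=\infty$.

## II. Problem setup and preliminaries

The plant is
$$x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t),\tag{1}$$
where $u$ is known, $w$ collects all disturbances, and $f,h$ are $C^2$ on $\mathbb R^n\times\mathbb R^m\times\mathbb R^q$. Let $\mathbb X\subset\mathbb R^n$ and $\mathbb U\subset\mathbb R^m$ be nonempty and compact, and let $\mathbb W\subseteq\mathbb R^q$ contain the origin. A *trajectory* is a finite or infinite solution of (1) whose states, inputs and disturbances lie in these sets. It is *nominal* if $w\equiv0$.

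**Definition 1 (List estimator).** A list estimator maps a guess $\hat x_0\in\mathbb X$ and the data $(u_j,y_j)_{j<t}$ to a nonempty finite set $L_t\subset\mathbb R^n$. It is *robustly globally exponentially stable* (RGES) with gain $\gamma\ge1$, rate $\lambda\in(0,1)$ and tolerance $\varepsilon\ge0$ if
$$\operatorname{dist}(x_t,L_t)\le\gamma\lambda^t\|x_0-\hat x_0\|+\gamma\sum_{j=0}^{t-1}\lambda^{t-1-j}\|w_j\|+\varepsilon\tag{2}$$
for all guesses, trajectories and times. If no tolerance is mentioned, then $\varepsilon=0$.

For singletons and $\varepsilon=0$, this is the sum form of RGES in [1, Def. 2].

**Definition 2 (Ambiguity degree).** Infinite nominal trajectories with the same input and output are *twins*. The ambiguity degree $d$ is the supremum of the sizes of families of twins in which no two members satisfy $\|x_t-\tilde x_t\|\to0$. If there is no infinite nominal trajectory, then $d=1$.

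Every $\delta$-IOSS system has $d=1$.

For $\mathbf u\in\mathbb U^T$, let $F_j(x,\mathbf u)$ be the state reached from $x$ after $j$ steps with $w\equiv0$, and let $H_T(x,\mathbf u)$ stack the first $T$ outputs. Define
$$\Phi_T=\frac{\partial F_T}{\partial x},\qquad O_T=\frac{\partial H_T}{\partial x},\qquad \mathbb D_T=\{(x,\mathbf u):F_j(x,\mathbf u)\in\mathbb X,\ j\in\mathbb I_{[0,T]}\}.$$
The set $\mathbb D_T$ is compact.

**Assumption 1 (Differential detectability with rate $\rho$).** For a given $\rho\in(0,1)$, there are an integer $M\ge1$ and $\kappa>0$ with
$$\Phi_M^\top\Phi_M\prec\rho^{2M}I+\kappa\,O_M^\top O_M\quad\text{on }\mathbb D_M.\tag{3}$$

This is a multi-step form of the LMI in [1, Thm. 2]. At $w=0$, the upper left block of that LMI and its side condition read
$$A^\top P(x^+)A-\eta P(x)-C^\top RC\preceq0,\qquad 0\prec P_1\preceq P(x)\preceq P_2,\tag{4}$$
where $A=\partial f/\partial x$, $C=\partial h/\partial x$, $x^+=f(x,u,0)$ and $\eta\in[0,1)$. To relate the two conditions, put
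$$g_T=\max\{\|\Phi_T\xi\|:(x,\mathbf u)\in\mathbb D_T,\ O_T\xi=0,\ \|\xi\|\le1\},\qquad\rho_*=\inf_{T\ge1}g_T^{1/T},$$
with $g_T=0$ if $\mathbb D_T$ is empty.

**Proposition 1.** *Assumption 1 holds with rate $\rho\in(0,1)$ if and only if $\rho>\rho_*$. If (4) holds on $\mathbb X\times\mathbb U$, then $\rho_*\le\sqrt\eta$.*

*Proof.* Restricting (3) to $\ker O_M$ gives $g_M<\rho^M$. Conversely, let $g_M<\rho^M$, and suppose that (3) fails for $\kappa=1,2,\dots$. For each $\kappa$, there are a point of $\mathbb D_M$ and a unit vector $\xi$ with $\|\Phi_M\xi\|^2\ge\rho^{2M}+\kappa\|O_M\xi\|^2$. At an accumulation point, $O_M\xi=0$ and $\|\Phi_M\xi\|\ge\rho^M$, a contradiction.

If $O_T\xi=0$, iterating (4) gives $\xi^\top\Phi_T^\top P_1\Phi_T\xi\le\eta^T\xi^\top P_2\xi$. Letting $T\to\infty$ proves the last claim. ∎

Assumption 1 does not imply $d=1$. Consider
$$x^+=\sin(\pi x/2)+u+w',\qquad y=(x^2,\ x-x^3)+v,\tag{5}$$
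with $\mathbb X=[-3,3]$, $\mathbb U=[-1,1]$, $|w'|\le1$ and $v\in\mathbb R^2$. The output Jacobian never vanishes, so (4) holds with $P=1$ and large $R$. However, the equilibria $\pm1$ are twins under $u\equiv0$. Each nominal output has at most two preimages, so $d=2$.

## III. Lyapunov function for multi-hypothesis MHE

Throughout this section, Assumption 1 holds. We fix a target rate $\lambda\in(\rho,1)$ and set
$$a=\rho^M,\qquad b=\lambda^M,\qquad\theta=\frac{\ln\rho}{\ln\lambda}>1,$$
so that $a=b^\theta$. We first define the estimator, then prove its stability, and finally count its hypotheses.

### A. Estimator Formulation

Let $z$ be a prior for the state at the start of a window with data $(\mathbf u,\mathbf y)$, where $\mathbf u\in\mathbb U^M$. Consider the MHE cost $a^2\|\chi-z\|^2+\kappa\|\mathbf y-H_M(\chi,\mathbf u)\|^2$. One Gauss–Newton step from $\chi=z$, propagated to the end of the window, gives
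$$G(z,\mathbf u,\mathbf y)=F_M\big(z+\kappa S^{-1}O_M^\top(\mathbf y-H_M(z,\mathbf u)),\ \mathbf u\big),$$
where $S=a^2I+\kappa O_M^\top O_M$ and $O_M$ is evaluated at $(z,\mathbf u)$. The map $G$ is $C^1$. We measure the fit of $z$ to the data and constraints by
$$\ell(z,\mathbf u,\mathbf y)=\|\mathbf y-H_M(z,\mathbf u)\|+\max_{j\in\mathbb I_{[0,M]}}\operatorname{dist}(F_j(z,\mathbf u),\mathbb X).$$
The sublevel sets of $\ell$ are compact, and $G=F_M$ wherever $\ell=0$.

**Proposition 2.** *There are $\delta\in(0,1]$ and $c\ge1$, independent of $\mathbb W$, with the following properties.*

*(a) If $\ell(z,\mathbf u,\mathbf y)\le\delta$ and $\|z-\tilde z\|\le\delta$, then*
$$\|G(z,\mathbf u,\mathbf y)-G(\tilde z,\mathbf u,\mathbf y)\|\le a\|z-\tilde z\|.\tag{6}$$

*(b) Take a trajectory of length $j\le M$ with $\omega=\sum_{i<j}\|w_i\|\le1$, and let $\|z-x_0\|\le1$. Then $\|F_j(z,\mathbf u)-x_j\|\le c(\|z-x_0\|+\omega)$. If $j=M$, then also*
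$$\ell(z,\mathbf u,\mathbf y)\le c(\|z-x_0\|+\omega),\qquad\|G(x_0,\mathbf u,\mathbf y)-x_M\|\le c\,\omega.\tag{7}$$

*Proof.* Where $\ell=0$, we have $\partial_zG=\Phi_M(I-\kappa S^{-1}O_M^\top O_M)=a^2\Phi_MS^{-1}$. By (3),
$$(\partial_zG)^\top\partial_zG\prec a^4S^{-1}\preceq a^2I.$$
The triples $(\tilde z,\mathbf u,\mathbf y)$ admitted in (a) form compact sets that decrease to $\{\ell=0\}$ as $\delta\to0$. For small $\delta$, they therefore lie in the open set $\{\|\partial_zG\|<a\}$. Integration along the segment from $z$ to $\tilde z$ gives (6).

For (b), the first $M$ states and outputs are Lipschitz functions of the initial state and the disturbances on compact sets, uniformly in $\mathbf u$. The claims follow from $x_i\in\mathbb X$, the local Lipschitz continuity of $G$, and the identity $G(x_0,\mathbf u,H_M(x_0,\mathbf u))=F_M(x_0,\mathbf u)$. ∎

**Proposition 3 (Finite ambiguity).** *The degree $d$ is finite. Moreover, there are $\tau\in(0,\delta]$ and an integer $k_0\ge1$ with the following property. Suppose that $d+1$ sequences, driven by the same data, satisfy*
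$$z^i_{k+1}=G(z^i_k,\mathbf u_k,\mathbf y_k),\qquad\ell(z^i_k,\mathbf u_k,\mathbf y_k)\le\tau,\qquad k\in\mathbb I_{[0,k_0-1]}.$$
*Then $\|z^i_{k_0}-z^j_{k_0}\|\le\delta$ for some $i\ne j$.*

*Proof.* Twins satisfy $\ell=0$ in every window. If two of them are within $\delta$ at some time, they converge to each other by (6) and Proposition 2(b). Hence $d$ is at most the largest size of a $\delta$-separated subset of $\mathbb X$.

Suppose that the second claim fails for $(\tau,k_0)=(\delta/N,N)$ for every $N\ge1$. The corresponding sequences are pairwise more than $\delta$ apart at step $N$. By (6), this also holds at every earlier step. Since $\{\ell\le\delta\}$ is compact, a diagonal subsequence converges at each step, together with its data. The limit has $\ell=0$ throughout. It therefore defines $d+1$ twins that are pairwise at least $\delta$ apart at all times $kM$, contrary to Definition 2. ∎

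We now fix the design parameters
$$\sigma=\frac{\tau}{2c},\qquad s_*=\frac{\theta k_0+\log_b\big((1-a/b)\sigma/\delta\big)}{\theta-1}>k_0,\qquad\bar r=\sigma b^{s_*+1}.\tag{8}$$
We also choose a tolerance $\varepsilon\in[0,\bar r/2]$ and a finite set $\mathbb S\subset\mathbb X$ such that every point of $\mathbb X$ is within $\sigma$ of $\mathbb S$.

A *hypothesis* is a pair $(z,r)$ of a center and a radius. The pairs $(z,\sigma)$ with $z\in\mathbb S$ are called *seeds*. The estimator maintains an ordered bank $\mathcal B_t$ of hypotheses. For $t<M$, it consists of $(F_t(\hat x_0,\mathbf u),\varepsilon)$, where $\mathbf u$ holds the inputs so far, followed by the seeds. For $t\ge M$, it is computed from $\mathcal B_{t-M}$ and the data $(\mathbf u,\mathbf y)$ on $\mathbb I_{[t-M,t-1]}$ in four steps.

1. **Test.** Delete every $(z,r)$ with $\ell(z,\mathbf u,\mathbf y)>\tau$.
2. **Update.** Replace each remaining $(z,r)$ by $(G(z,\mathbf u,\mathbf y),\max\{br,\varepsilon\})$.
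3. **Merge.** Go through the bank in order. Delete $(z,r)$ if an earlier, retained center is within $(1-a/b)r$ of $z$.
4. **Reseed.** Append the seeds.

The *age* of a hypothesis is the number of updates it has undergone. Along the bank, ages are nonincreasing, and radii are nondecreasing and lie in $[\varepsilon,\sigma]$. The estimator returns
$$L_t=\{z:(z,r)\in\mathcal B_t,\ r\le\bar r\},\tag{9}$$
or an arbitrary single point of $\mathbb X$ if this set is empty.

Since $G(\{\ell\le\delta\})$ is compact, $\mathbb X$ and all possible centers lie in one compact set that does not depend on $\varepsilon$. Let $\Delta\ge1$ bound its diameter.

### B. Lyapunov-based Stability Analysis

The function
$$V_t=\min_{(z,r)\in\mathcal B_t}\max\{\|x_t-z\|,\ r\}$$
takes over the role that the $\delta$-IOSS Lyapunov function has in [1, Thm. 1].

**Theorem 1 ($M$-step Lyapunov function).** *Under Assumption 1, every trajectory satisfies $\varepsilon\le V_t\le\sigma$ and*
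$$V_t\le\max\{\lambda^MV_{t-M},\ \varepsilon\}+c\sum_{j=1}^M\|w_{t-j}\|,\qquad t\ge M.\tag{10}$$

*Proof.* All radii are at least $\varepsilon$, and the seeds give $V_t\le\sigma$. Denote the sum in (10) by $\omega$ and the maximum by $V'$. If $\omega>\sigma$, then (10) follows from $V_t\le\sigma$.

Let $\omega\le\sigma$, and let $(z,r)$ attain $V_{t-M}$. By (7), $\ell(z,\mathbf u,\mathbf y)\le2c\sigma=\tau$, so this hypothesis passes the test. By (6) and (7), its update $(z^+,r^+)$ satisfies
$$\|x_t-z^+\|\le aV_{t-M}+c\omega\le(a/b)V'+c\omega,\qquad r^+\le V'.$$
After merging, some retained hypothesis has radius at most $r^+$ and a center within $(1-a/b)r^+$ of $z^+$. This hypothesis gives $V_t\le V'+c\omega$. ∎

**Corollary 1 (The estimator is RGES).** *Under Assumption 1, the lists (9) satisfy (2) with rate $\lambda$, tolerance $\varepsilon$ and gain $\gamma=2\Delta c/(b\bar r)$. The gain does not depend on $\varepsilon$.*

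*Proof.* For $t<M$, we have
$$V_t-\varepsilon\le c\Big(\|x_0-\hat x_0\|+\sum_{j<t}\|w_j\|\Big).$$
This follows from Proposition 2(b) if the bracket is at most one, and from $V_t\le\sigma$ otherwise. Since $\max\{bV,\varepsilon\}-\varepsilon\le b(V-\varepsilon)$ for $V\ge\varepsilon$, iterating (10) yields
$$V_t-\varepsilon\le\frac cb\Big(\lambda^t\|x_0-\hat x_0\|+\sum_{j<t}\lambda^{t-1-j}\|w_j\|\Big).$$
If $V_t\le\bar r$, a minimizing hypothesis is reported, so $\operatorname{dist}(x_t,L_t)\le V_t$. Otherwise $V_t-\varepsilon\ge\bar r/2$ and $\operatorname{dist}(x_t,L_t)\le\Delta$. In both cases, $\operatorname{dist}(x_t,L_t)\le\varepsilon+(2\Delta/\bar r)(V_t-\varepsilon)$. ∎

### C. Number of Hypotheses

New seeds enter at every step, but few survive long enough to be reported. Nearby centers approach each other by the factor $a$ per window, while radii shrink only by the larger factor $b$. This forces the ages of the survivors to spread out geometrically.

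**Theorem 2 (List size).** *Let Assumption 1 hold.*

*(a) For all data and all $t\ge1$, the lists (9) satisfy*
$$|L_t|\le d+(d-1)\log_\theta\min\{t,\ \log_\lambda\varepsilon\}.\tag{11}$$
*Moreover, $|\mathcal B_t|-|L_t|$ is bounded independently of $t$, $\varepsilon$ and the data.*

*(b) If $\|w\|\le(1-b)\sigma/(cM)$ on $\mathbb W$, then Corollary 1 remains valid without the reseeding step, and in that case $|L_t|\le d$.*

*(c) Every RGES list estimator with zero tolerance returns at least $d$ points for some data.*

*Proof.* (a) The reported hypotheses $(z_1,r_1),\dots,(z_N,r_N)$ are the first ones in the bank. Since $\varepsilon\le\lambda$, the right side of (11) is at least $d$, so we may assume $N\ge2$.

For $j\ge2$, hypothesis $j$ descends from a seed. If its age is $k_j$, then $r_j=\max\{\sigma b^{k_j},\varepsilon\}$. Hence $s_j=\log_b(r_j/\sigma)$ satisfies
$$s_*+1\le s_j\le k_j,\qquad s_j\le\min\{t,\log_\lambda\varepsilon\}.\tag{12}$$
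In particular, all $N$ hypotheses went through the merge at time $t$.

Fix $j\in\mathbb I_{[d+1,N]}$ and consider the $d+1$ hypotheses with indices $1$ and $j-d+1,\dots,j$. Each has passed the last $k_j>k_0$ tests. By Proposition 3, two of them were within $\delta$ after the first $k_0$ of these updates. By (6), their present distance is at most $\delta a^{s_j-k_0}$. The later of the two has index at least $j-d+1$ and survived the merge. Therefore
$$(1-a/b)\,\sigma b^{s_{j-d+1}}<\delta\,b^{\theta(s_j-k_0)}.$$
Taking logarithms and using (8), we obtain
$$s_{j-d+1}-s_*>\theta\,(s_j-s_*).\tag{13}$$

For $d=1$, the choice $j=2$ contradicts (12), so the list is a singleton. For $d\ge2$, we can apply (13) $i=\lfloor(N-2)/(d-1)\rfloor$ times, starting from $j=N$. By (12), this gives $\theta^i\le\min\{t,\log_\lambda\varepsilon\}$. Since $N\le d+(d-1)i$, the bound (11) follows.

The unreported hypotheses of positive age have $(1-a/b)\bar r$-separated centers in a fixed compact set. Their number is therefore bounded, as is the number of seeds.

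(b) Now $\omega\le(1-b)\sigma/c\le\sigma$ in every window. In this case, the proof of (10) uses only $V_{t-M}\le\sigma$. That bound holds for the initial banks, and (10) preserves it because $\varepsilon\le b\sigma$. Thus Corollary 1 applies. Without reseeding, $s_2=\dots=s_N$. If $N\ge d+1$, this contradicts (13).

(c) Let $d\ge2$ and take $d$ mutually non-convergent twins. They are pairwise more than $\delta$ apart at all times, by the proof of Proposition 3. They produce the same lists, and by (2) their distances to these lists tend to zero. ∎

### D. Discussion

*Comparison with [1].* The hypotheses of [1, Thm. 2] imply both Assumption 1 and $d=1$. For $C^2$ systems on compact sets, (9) is then a single RGES estimate. For general outputs, the geometric hypotheses are no longer needed for stability, and the ambiguity they exclude appears only in the list size. No nonconvex program is solved online.

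*Limitations.* Unlike [1], we require compactness, and the number of seeds grows exponentially with $n$. The gain $\gamma$ may be large. The constants $\tau$ and $k_0$ come from a compactness argument.

**Remark 1 (Design without knowledge of $d$).** Let $\nu$ bound the size of the $\delta$-separated subsets of $\{z:\operatorname{dist}(z,\mathbb X)\le\delta\}$. By (6), the property in Proposition 3 holds with $(d,\tau,k_0)$ replaced by $(\nu,\delta,1)$. Corollary 1 and Theorem 2(a), (b) then hold with $\nu$ in place of $d$. This design uses only (3), derivative bounds and the size of $\mathbb X$.

## IV. Converse results

We next show that Assumption 1 is necessary, that the growth in (11) is unavoidable, and that the case $d=1$ cannot be recognized algorithmically.

### A. Necessity of Differential Detectability

For the converse, small changes of the state and of the measurements must be admissible.

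**Assumption 2.** The disturbance splits as $w=(w',v)$, where $f$ does not depend on $v$ and $h=h_0(x,u,w')+v$. There is $\bar v>0$ such that $(0,v)\in\mathbb W$ whenever $\|v\|\le\bar v$. The set $\mathbb X_1=f(\mathbb X\times\mathbb U\times\{0\})$ lies in the interior of $\mathbb X$.

**Theorem 3 (Necessity).** *Let Assumption 2 hold, and let $\lambda\in(0,1)$ satisfy $\lambda<\rho_*$.*

*(a) No list estimator is RGES with rate $\lambda$ and zero tolerance, however fast its finite lists grow.*

*(b) There is $\alpha>0$ such that, for each $\gamma$ and all sufficiently small $\varepsilon>0$, every list estimator satisfying (2) returns at least $\varepsilon^{-\alpha}$ points for some data.*

*Proof.* By the chain rule and the nominal invariance of $\mathbb X$, there is $\Lambda\ge1$ with the following property. For all $T\ge1$ and $\mathbf u\in\mathbb U^T$, the first two $x$-derivatives of the nominal states and outputs over $T$ steps are bounded by $\Lambda^T$ on $\mathbb X$.

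Take a maximizer in the definition of $g_{T+1}\ge\rho_*^{T+1}$, advance it by one step, and normalize. This yields $x\in\mathbb X_1$, $\mathbf u\in\mathbb U^T$ and a unit vector $\xi$ with
$$O_T\xi=0,\qquad\|\Phi_T\xi\|\ge\rho_*^{T+1}/\Lambda.\tag{14}$$
Choose $c_1>0$ smaller than $(1-\lambda)/2$, $\sqrt{\bar v}$ and $\operatorname{dist}(\mathbb X_1,\mathbb R^n\setminus\mathbb X)$. Put $\bar s=c_1(\lambda/\Lambda)^T$.

For $s\in[0,\bar s]$, the nominal outputs from $x+s\xi$ and from $x$ differ by at most $\Lambda^Ts^2\le\bar v$ at each step. Measurement noise can cancel this difference. All these initial states then produce the same data and, with $\hat x_0=x$, the same list $L_T$. Write $p=F_T(x,\mathbf u)$. By (2) and Taylor's formula,
$$\operatorname{dist}(p+s\Phi_T\xi,L_T)\le\gamma\lambda^Ts+\frac{2\gamma}{1-\lambda}\Lambda^Ts^2+\varepsilon\le2\gamma\lambda^Ts+\varepsilon.\tag{15}$$

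(a) By (14), we can fix $T$ with $\|\Phi_T\xi\|>2\gamma\lambda^T$. Taking $s=0$ in (15) shows $p\in L_T$. As $L_T$ is finite, its point nearest to $p+s\Phi_T\xi$ is $p$ for small $s>0$. This contradicts (15).

(b) Let $T$ be the largest integer with $c_1(\lambda^2/\Lambda)^T\ge\varepsilon$. By (15), the balls of radius $3\gamma\lambda^T\bar s$ around $L_T$ cover a segment of length $\bar s\|\Phi_T\xi\|$. Hence
$$|L_T|\ge\frac{\rho_*}{6\gamma\Lambda}\Big(\frac{\rho_*}{\lambda}\Big)^T.$$
The claim follows for any positive $\alpha<\ln(\rho_*/\lambda)/\ln(\Lambda/\lambda^2)$. ∎

**Corollary 2 (Characterization).** *Under Assumption 2, the following are equivalent.*

1. *Assumption 1 holds for some $\rho\in(0,1)$.*
2. *An RGES list estimator with zero tolerance exists.*
3. *For some fixed gain and rate, every small tolerance $\varepsilon>0$ is achievable with lists of size $O(\log\log(1/\varepsilon))$, uniformly in time and data.*
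4. *The same holds with lists of size $\varepsilon^{-o(1)}$.*

*In this case, the infimum of the rates achievable with zero tolerance is $\rho_*$. A single-valued RGES estimator exists if and only if, in addition, $d=1$.*

*Proof.* Corollary 1 and Theorem 2 show that item 1 implies the others. By Proposition 1, they apply for every rate in $(\rho_*,1)$. Theorem 3 excludes items 2–4 for every rate below $\rho_*$, and hence for all rates if item 1 fails. The last claim follows from Theorem 2(a), (c). ∎

### B. Optimality of the List Size

One might expect $d$ estimates to suffice for arbitrary disturbances. However, every past period of ambiguity can leave behind $d-1$ alternatives that are close together and that (2) still requires the estimator to resolve.

**Theorem 4 (Lower bound).** *Let $d\ge2$, $0<\rho<\lambda<1$ and $\theta=\ln\rho/\ln\lambda$. There is a smooth system with scalar state, ambiguity degree $d$ and $\rho_*=\rho$ that satisfies Assumption 2 and has the following property. For each $\gamma$, there is a constant $c_\gamma$ such that, for all $t\ge1$ and $\varepsilon\in[0,\lambda]$, every list estimator satisfying (2) has*
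$$|L_t|\ge(d-1)\log_\theta\min\{t,\ \log_\lambda\varepsilon\}-c_\gamma$$
*for some data.*

This system satisfies Assumption 1 with every rate in $(\rho,1)$. Hence the coefficient $(d-1)/\ln\theta$ of the logarithm in (11) cannot be reduced.

*Proof.* For $i\in\mathbb I_{[0,d-1]}$, let $J_i=[i-\frac14,i+\frac14]$. Choose a smooth $\chi_i:\mathbb R\to[0,1]$ that equals one on $J_i$ and is supported in $(i-\frac12,i+\frac12)$. Let $\psi$ be a smooth function whose zero set is $J=\bigcup_iJ_i$. Define
$$x^+=\sum_{i=0}^{d-1}\chi_i(x)\big(\rho(x-i)+ui\big)+w',\qquad y=\psi(x)\,(1,\ x)+v,$$
with $\mathbb X=[-1,d]$, $\mathbb U=[0,1]$ and $\mathbb W=\mathbb R^3$. Assumption 2 holds. The output Jacobian vanishes exactly on $J$, where $\partial f/\partial x=\rho$. Thus $g_T=\rho^T$, attained at $x=0$.

Twins coincide as soon as their output is nonzero. Among $d+1$ twins that stay in $J$, two start in the same interval. Their distance is multiplied by $\rho$ and falls below $\frac12$, so they again share an interval. By induction, they converge to each other. The equilibria $0,\dots,d-1$ under $u\equiv1$ show that the degree is exactly $d$.

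Set $\mu=1/(4d)$, and define integers
$$n_0=0,\qquad n_{l+1}=\Big\lceil\theta n_l+\log_\lambda\frac{\mu}{4\gamma d}\Big\rceil.$$
They increase strictly, satisfy $n_l=O(\theta^l)$, and obey
$$\gamma d\,\lambda^{n_{l+1}}\le\mu\rho^{n_l}/4.\tag{16}$$
Let $T=\min\{t,\log_\lambda\varepsilon\}$, and let $K$ be the largest index with $n_K\le T-1$. Then $K\ge\log_\theta T-O(1)$.

Consider the guess $\hat x_0=0$ and the output $y\equiv0$. Let the input equal $\mu$ at the times $t-1-n_l$, $l\in\mathbb I_{[0,K]}$, and one at all other times.

Fix $l<K$ and $i\in\mathbb I_{[1,d-1]}$. Start at $x_0=0$ and apply the single disturbance $w'=i$ at time $t-1-n_{l+1}$. The state jumps to $i$ and remains there until time $t-1-n_l$. It then moves to $\mu i\in J_0$ and contracts, so that $x_t=\mu i\rho^{n_l}$. This trajectory generates the given data.

Since $\varepsilon\le\lambda^{n_{l+1}}$, the right side of (2) is at most $\gamma d\lambda^{n_{l+1}}$. By (16), the list $L_t$ meets the interval
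$$\mu\rho^{n_l}\,[\,i-\tfrac14,\ i+\tfrac14\,].$$
These $(d-1)K$ intervals are pairwise disjoint, because (16) also gives $d\rho^{n_{l+1}}\le\rho^{n_l}/4$. ∎

### C. Undecidability of Single-valued Estimation

The geometric hypotheses in [1] are sufficient for $d=1$. No decidable condition can replace them and also be necessary.

**Theorem 5 (Undecidability).** *Consider polynomial systems (1) with rational coefficients, four states and boxes $\mathbb X,\mathbb U$ that satisfy (4) with $P=I$. No algorithm decides whether such a system has a single-valued RGES estimator.*

*Proof.* By Hooper's theorem [14], it is undecidable whether a Turing machine has an immortal configuration, that is, a state and an arbitrary infinite tape from which it never halts. We use an affine encoding of the kind employed in [15].

Let the alphabet be $\mathbb I_{[1,K]}$, and put $p_e(\alpha)=(\alpha+2e-1)/(2K+1)$ for each symbol $e$. These maps send $[0,1]$ onto disjoint subintervals. A number in $[0,1]$ is decoded into an infinite word by inverting them as long as possible and then padding with the symbol 1. Applying $p_e$ prepends $e$ to the word. By nested intervals, every infinite word has a code that needs no padding.

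Represent a configuration by $\zeta\in[0,1]^3$. Its entries are a rational label $\langle\mathsf q,e\rangle$ for the state and scanned symbol, and the codes of the two half-tapes. A right move that writes $e'$, enters $\mathsf q'$ and finds $e''$ has the form
$$\big(\langle\mathsf q,e\rangle,\ \alpha_1,\ p_{e''}(\alpha_2)\big)\mapsto\big(\langle\mathsf q',e''\rangle,\ p_{e'}(\alpha_1),\ \alpha_2\big),\qquad\alpha\in[0,1]^2.$$
Left moves are symmetric. We obtain finitely many rules $S_i(\alpha)\mapsto T_i(\alpha)$ with rational affine maps $S_i,T_i$. An infinite chain of rule applications exists exactly when the machine has an immortal configuration.

With input $u=(\zeta',\alpha)\in[0,1]^5$, put
$$\psi(\zeta,u)=\prod_i\big(\|\zeta-S_i(\alpha)\|^2+\|\zeta'-T_i(\alpha)\|^2\big).$$
On $\mathbb X=[0,1]^3\times[-1,1]$, consider
$$\zeta^+=\zeta',\qquad s^+=s,\qquad y=\big(\zeta,\ s^2,\ s-s^3,\ s\,\psi(\zeta,u)\big)+w.$$
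The output Jacobian has full column rank everywhere, so (4) holds with $P=I$ and large $R$. Two distinct twins must share $\zeta$, have $s=\pm1$ with opposite signs, and satisfy $\psi=0$ at all times. Conversely, every infinite chain yields such a pair, which does not converge. Thus $d=1$ if and only if the machine has no immortal configuration. By Corollary 1 and Theorem 2, $d=1$ is equivalent to the existence of a single-valued RGES estimator. ∎

## V. Application to output feedback

Nonlinear separation theorems typically assume a form of observability [16], [17], or global convergence of an observer [18]. In our setting, finite ambiguity is enough. The controller tries finitely many candidates in turn, as in switching adaptive control [19].

**Theorem 6 (Separation).** *Let Assumption 1 hold and $f(\mathbb X\times\mathbb U\times\mathbb W)\subseteq\mathbb X$. Suppose that $f(0,0,0)=0$, $h(0,0,0)=0$, and that $\mathbb X$ and $\mathbb U$ contain the origin in their interiors. There is a feedback $u_t=\pi_t(y_0,\dots,y_{t-1})\in\mathbb U$ with*
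$$\|x_t\|+\|u_t\|\le\gamma\lambda^t\|x_0\|+\gamma\sum_{j<t}\lambda^{t-1-j}\|w_j\|\tag{17}$$
*along all closed-loop trajectories, for some $\gamma\ge1$ and $\lambda\in(0,1)$, if and only if the following conditions hold.*

- *(S1) From every state in $\mathbb X$, some nominal trajectory converges to zero.*
- *(S2) The linearization at the origin is stabilizable.*
- *(S3) Every infinite nominal trajectory with $u\equiv0$ and $y\equiv0$ converges to zero.*

*In this case, the feedback can be realized with finitely many real states and finitely many modes.*

The proof is given in the Appendix. As an example, system (5) satisfies all of these conditions. It is therefore stabilizable in the sense of (17), although it is not $\delta$-IOSS and is not observable for the zero input.

## VI. Conclusion

For $C^2$ systems on compact sets, the differential LMI used to verify $\delta$-IOSS gives a global guarantee on its own. It yields an RGES list estimator with an $M$-step Lyapunov function. The optimal list size is the ambiguity degree for small disturbances, and it is logarithmic in time in the worst case otherwise. Under Assumption 2, the multi-step LMI characterizes the existence of such estimators and their limiting rate. Whether the list can be reduced to one point is undecidable, but under the hypotheses of Theorem 6 this does not affect output-feedback stabilizability.

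It remains open to identify the individual systems for which bounded lists suffice under arbitrary disturbances, and to find structural conditions that reduce the number of seeds.

## Appendix: Proof of Theorem 6

**Part I: Necessity.** Condition (S1) is immediate from (17). For (S2), take the nominal closed-loop trajectories from $s\xi$ with small $s>0$. The quotients $(x_t,u_t)/s$ are bounded by $\gamma\lambda^t\|\xi\|$. A diagonal limit as $s\to0$ is a trajectory of the linearization that steers $\xi$ to zero.

For (S3), the case $x_0=0$, $w\equiv0$ shows that $\pi_t(0,\dots,0)=0$ for all $t$. Every nominal trajectory with zero input and output is thus a closed-loop trajectory, and it converges by (17).

**Part II: A local mode.** For sufficiency, we work with consecutive windows of length $M$. Write $\bar x_k=x_{kM}$, let $(\mathbf u_k,\mathbf y_k)$ be the data of window $k$, and let $\omega_k$ be the sum of its disturbance norms.

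By (S2), there is a matrix $K$ such that $\Phi_M+(\partial F_M/\partial\mathbf u)K$ is Schur at the origin. It is obtained by stacking the first $M$ inputs of a stabilizing linear feedback. The *local mode* starts from $z=0$ and applies
$$\mathbf u_k=Kz_k,\qquad z_{k+1}=G(z_k,\mathbf u_k,\mathbf y_k).$$
Recall that $G(x,\mathbf u,H_M(x,\mathbf u))=F_M(x,\mathbf u)$. In the coordinates $(\bar x,z-\bar x)$, the linearized loop is therefore block triangular. Its diagonal blocks are the Schur matrix above and $\partial_zG$, which has norm less than $a$. Hence there are a norm $\|\cdot\|_*$ and constants $\beta,c_0>0$ and $b_0\in(0,1)$ such that $N_k=\|(\bar x_k,z_k)\|_*$ satisfies
$$N_{k+1}\le b_0N_k+c_0\omega_k,\qquad\|z_{k+1}\|+\|\mathbf y_k\|\le c_0(N_k+\omega_k)\tag{18}$$
whenever $N_k\le\beta$ and $\omega_k\le\beta$.

**Claim 1.** *There are $\varepsilon_1>0$ and $k_1$ with the following properties. First, $Kz\in\mathbb U^M$ for $\|z\|\le\varepsilon_1$. Second, if $\|z_k\|,\|\mathbf y_k\|,\omega_k\le\varepsilon_1$ during $k_1$ consecutive windows of the local mode, then $N_k<\beta$ in one of them.*

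*Proof.* The first property holds for all small $\varepsilon_1$. If the second failed for $\varepsilon_1\to0$ and $k_1\to\infty$, a diagonal limit would be an infinite nominal trajectory with zero input and output and with $\|(\bar x_k,0)\|_*\ge\beta$ for all $k$. This contradicts (S3). ∎

The local mode is terminated when $\|z_{k+1}\|+\|\mathbf y_k\|>\varepsilon_1$, so its inputs are always admissible. Choose $\beta_1\in(0,\beta]$ with $2c_0\beta_1\le\varepsilon_1$. We call the loop *locked* if it is in the local mode and $N_k\le\beta_1$.

**Part III: The supervisor.** By (S1) and continuity, each point of $\mathbb X$ has a neighborhood that one input sequence steers into $\{x:\|(x,0)\|_*\le\beta_1\}$ in finitely many windows, under all sufficiently small disturbances. A finite subcover and its Lebesgue number give $\sigma'\in(0,\delta]$ and $k_2$ with the following property. For every $z\in\mathbb R^n$, there is a *steering sequence* of at most $k_2$ windows that takes every $x\in\mathbb X$ with $\|x-z\|\le\sigma'$ into this set, provided that $\omega_k\le\sigma'$ throughout.

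Let $\mathbb S'$ be a finite $\sigma'$-net of $\mathbb X$. The controller starts in the local mode and, if that mode terminates, runs successive *rounds*. At the start of a round, it places one tracker at each point of $\mathbb S'$. All trackers are updated by $G$ in every window. For each tracker in turn, the controller applies the steering sequence for the tracker's current value and then runs the local mode until it terminates.

Call window $k$ *quiet* if
$$\omega_k\le\varepsilon_0:=\min\Big\{\varepsilon_1,\ \beta_1,\ \frac{(1-b_0)\beta_1}{2c_0},\ \frac{(1-a)\sigma'}{c}\Big\}.$$
By (18), a locked loop stays locked through a quiet window.

**Claim 2.** *There is $k_4$ such that the loop is locked after any $k_4$ consecutive quiet windows.*

*Proof.* By Claim 1, a local mode that continues through $k_1$ quiet windows reaches $N_k<\beta$. After $j$ more quiet windows in this mode, (18) gives $N_{k+j}\le b_0^j\beta+\beta_1/2$. Hence there is $k_3$ such that every local mode terminates or locks within $k_3$ quiet windows. It follows that within $|\mathbb S'|(k_2+k_3)$ quiet windows, the loop locks or a new round begins.

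At the start of that round, some tracker is within $\sigma'$ of the state. In a quiet window, (7) gives $\ell(\bar x_k,\mathbf u_k,\mathbf y_k)\le c\varepsilon_0\le\delta$. By (6) and (7), the tracker's error therefore remains at most $a\sigma'+c\varepsilon_0\le\sigma'$. Its steering sequence locks the loop, unless the loop has locked earlier. Thus $k_4=2|\mathbb S'|(k_2+k_3)$ suffices. ∎

**Part IV: The estimate.** Let $\Theta_k=N_k$ if the loop is locked at $k$, and $\Theta_k=\beta_1$ otherwise. By compactness, $\|\bar x_k\|+\|\mathbf u_k\|$ is at most a constant multiple of $\Theta_k$. Define $E_0=\|x_0\|$ and $E_{k+1}=b_0E_k+\omega_k$.

Suppose that the loop is not locked at $k$. By Claim 2, either one of the last $k_4$ windows was not quiet, or $k<k_4$ and the loop was not locked initially. In both cases, $E_k$ is bounded below by a fixed positive constant. The same then holds for $E_{k+1}\ge b_0E_k$.

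If the loop is locked at both $k$ and $k+1$, then
$$\Theta_{k+1}\le b_0\Theta_k+\max\{c_0,\beta_1/\varepsilon_0\}\,\omega_k.$$
This follows from (18) in a quiet window, and from $\Theta_{k+1}\le\beta_1$ otherwise.

Since $\Theta_k\le\beta_1$ always and $\Theta_0\le\|(x_0,0)\|_*$, induction gives $\Theta_k\le c'E_k$ for a constant $c'$. Proposition 2(b), Lipschitz continuity of $F_j$ and boundedness of $\mathbb X$ extend the estimate to the times inside each window. This proves (17) with $\lambda=b_0^{1/M}$. ∎
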